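# Probability Vector Estimation by Equalizing Risks: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wirsching and Fischer estimate the probability vector $p=(p_1,\ldots,p_N)$ of a multinomial process by equalizing $N$ one-sided posterior risks. Their main theorem says that this estimator is consistent, in the frequentist and in the Bayesian sense, if the prior density is continuous and strictly positive on the closed simplex. We give a short, self-contained proof. Equalizing risks produces a Bayes estimator for the $\ell^1$-loss, so the triangle inequality bounds its error by twice the posterior expectation of $\|\theta-p\|_1$. This expectation is controlled by the variance of a beta distribution. No limit theorem for posteriors is used, and we obtain an explicit error bound, valid for every nonzero count vector and every $p$, including those on the boundary. The same comparison with beta distributions also gives the asymptotic normality of a posterior marginal whose relative frequency has a limit in $(0,1)$, provided that the whole frequency vector converges.

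## 1 Introduction

We consider independent trials, each of which results in exactly one of $N\ge2$ events, with unknown probabilities $p_1,\ldots,p_N$. The data are the counts $c=(c_1,\ldots,c_N)$ of these events in $c_0=\sum_{i=1}^N c_i$ trials. Given a prior, the *risk* of an estimate $x_i$ for $p_i$ is the posterior probability that $x_i$ is too small.

In their study of discounting methods, Wirsching and Fischer [8] choose the probability vector $\hat p$ which minimizes the largest of these risks. They show that this amounts to making all risks equal. Their main result [8, Theorem 3] is that $\hat p$ is consistent for every continuous, strictly positive prior density. It concerns the estimator before any lower threshold is imposed on its components, and so does the present paper.

The only earlier proof known to us is the one in [8]. It passes to subsequences, finds one coordinate which is overestimated in the limit and another which is underestimated, and contradicts the equality of their risks. The analytic part, the concentration of the posterior, is quoted as a theorem of Laplace. We replace both the indirect argument and the quoted theorem by two inequalities:

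(i) among all probability vectors, $\hat p$ has the smallest posterior expected $\ell^1$-distance from the parameter;

(ii) for the vector of relative frequencies, this expected distance is at most $2\sqrt{\kappa N/c_0}$, where $\kappa$ is the ratio of the maximum to the minimum of the prior density.

Each takes a few lines, and the triangle inequality then gives all assertions of the theorem at once.

The ideas behind these inequalities have a history. The principle in (i), that a fixed total is best divided according to quantiles of a common level, is familiar in inventory theory. Gerding et al. [5] derive it and report its usual attribution to Hadley and Whitin [6]. It also occurs in capital allocation [1]. Comparing a posterior with the one for the uniform prior, as we do for (ii), is the idea of "stable estimation" of Edwards, Lindman, and Savage [3], and a bound of type (ii) for Dirichlet distributions appears in [7, Result 3.3]. Diaconis and Freedman [2] prove sharp concentration bounds for a wider class of priors by entropy methods. Fudenberg, He, and Imhof [4] bound posterior means by a comparison with Dirichlet mixtures. Our contribution is to recognize the estimator of [8] as an instance of the allocation principle, and to draw the short proof from this. None of the cited results is assumed.

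We prove (i) in section 2, (ii) in section 3, and the consistency theorem in section 4. The last section, which is not needed for consistency, gives a direct proof of the normal approximation [8, Theorem 4].

## 2 Equalizing Risks and Absolute Loss

Let
$$\Delta^N:=\Big\{\theta\in[0,1]^N \;\Big|\; \sum_{i=1}^N\theta_i=1\Big\},$$
and write $\|x\|:=\sum_i|x_i|$. Throughout, $\psi:\Delta^N\to(0,\infty)$ is a continuous prior density with respect to surface measure. Since $\Delta^N$ is compact,
$$\kappa:=\frac{\max\psi}{\min\psi}$$
is finite. A *count vector* $c$ has components $c_i\ge0$ with sum $c_0>0$. Our arguments do not require the $c_i$ to be integers.

The posterior $\Pi_c$ has a density proportional to $\psi(\theta)\prod_i\theta_i^{c_i}$, and $\mathbb E_c$ denotes expectation with respect to $\theta\sim\Pi_c$. Put $u(t):=1$ for $t>0$ and $u(t):=0$ otherwise. The risks are
$$r_i(t):=\mathbb E_c\,u(\theta_i-t)=\Pi_c(\theta_i>t)\qquad(0\le t\le1).$$

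For completeness, we first check that the estimator is well defined. The construction is that of [8, Lemma 1].

**Lemma 1** *There is exactly one $\hat p=\hat p(c)\in\Delta^N$ whose risks have a common value,*
$$r_1(\hat p_1)=\ldots=r_N(\hat p_N)=:\varrho. \tag{1}$$
*It is the only minimizer of $\max_i r_i(x_i)$ over $x\in\Delta^N$.*

**Proof:** The posterior has a density which is positive in the interior of $\Delta^N$, so each $r_i$ decreases continuously and strictly from $1$ to $0$. Hence $\sum_i r_i^{-1}$ decreases continuously and strictly from $N$ to $0$, and it takes the value $1$ at exactly one point $\varrho$. This determines $\hat p_i=r_i^{-1}(\varrho)$. Any other $x\in\Delta^N$ has a component $x_i<\hat p_i$, for which $r_i(x_i)>\varrho$. ∎

The key observation is that $\hat p$ solves a second minimization problem as well.

**Lemma 2** *For every $x\in\Delta^N$, we have $\mathbb E_c\|\theta-\hat p\|\le\mathbb E_c\|\theta-x\|$.*

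**Proof:** The differences $\theta_i-x_i$ add up to zero. Therefore
$$\frac12\|\theta-x\|=\sum_{i=1}^N\max\{\theta_i-x_i,0\}\;\ge\;\sum_{i=1}^N(\theta_i-x_i)\,u(\theta_i-\hat p_i),$$
with equality if $x=\hat p$. By (1) and $\sum_i x_i=1$, the expectation of the right hand side is
$$\sum_{i=1}^N\mathbb E_c\big[\theta_i\,u(\theta_i-\hat p_i)\big]-\varrho,$$
which does not depend on $x$. ∎

## 3 A Comparison with the Uniform Prior

Let $\Pi_c^*$ and $\mathbb E_c^*$ denote the posterior and its expectation for the uniform prior. For any bounded measurable $g\ge0$,
$$\mathbb E_c\,g=\frac{\mathbb E_c^*[\psi g]}{\mathbb E_c^*\,\psi}\le\kappa\,\mathbb E_c^*\,g. \tag{2}$$

The section $\{\theta_i=t\}$ of the simplex is a copy of $\Delta^{N-1}$ scaled by $1-t$. Under $\Pi_c^*$, the density of $\theta_i$ is therefore proportional to
$$t^{c_i}(1-t)^{c_0-c_i+N-2}\qquad(0<t<1). \tag{3}$$
This is a beta density, with mean and variance
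$$\mu_i:=\frac{c_i+1}{c_0+N},\qquad \mathbb E_c^*(\theta_i-\mu_i)^2=\frac{\mu_i(1-\mu_i)}{c_0+N+1}\le\frac{\mu_i}{c_0}. \tag{4}$$

**Lemma 3** *For every count vector $c$, we have $\mathbb E_c\|\theta-c/c_0\|\le2\sqrt{\kappa N/c_0}$.*

**Proof:** The Cauchy–Schwarz inequality, (2), (4), and $\sum_i\mu_i=1$ give
$$\big(\mathbb E_c\|\theta-\mu\|\big)^2\le N\sum_{i=1}^N\mathbb E_c(\theta_i-\mu_i)^2\le\frac{\kappa N}{c_0}.$$
Moreover,
$$\Big\|\mu-\frac c{c_0}\Big\|=\sum_{i=1}^N\frac{|1-Nc_i/c_0|}{c_0+N}\le\frac{2N}{c_0+N}\le\sqrt{\frac N{c_0}}.$$
Since $\kappa\ge1$, the assertion follows by the triangle inequality. ∎

## 4 Consistency of the Estimator

Fix $p\in\Delta^N$. The two notions of consistency in [8] are the following. The choice of norm does not affect them.

1. The estimator $\hat p$ is *frequentist consistent* if the counts $c(n)$ from the first $n$ trials of a multinomial process governed by $p$ satisfy $P(\|\hat p(c(n))-p\|\ge a)\to0$ for every $a>0$.

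2. It is *Bayesian consistent* if, for every sequence of count vectors with
$$c_0(n)\to\infty\qquad\text{and}\qquad \frac{c(n)}{c_0(n)}\to p, \tag{5}$$
the estimates $\hat p(c(n))$ tend to $p$, and the posteriors $\Pi_{c(n)}$ converge in distribution to the point mass at $p$.

The requirement $c_0(n)\to\infty$ is tacit in [8]. It cannot be omitted, as a constant sequence of count vectors shows.

**Theorem 4** *Let the prior density be continuous and strictly positive on $\Delta^N$, and let $p\in\Delta^N$ be arbitrary. Then, for every count vector $c$,*
$$\|\hat p(c)-p\|\;\le\;2\,\mathbb E_c\|\theta-p\|\;\le\;2\,\Big\|\frac c{c_0}-p\Big\|+4\sqrt{\frac{\kappa N}{c_0}}. \tag{6}$$
*In particular, $\hat p$ is both frequentist consistent and Bayesian consistent.*

**Proof:** By the triangle inequality and lemma 2,
$$\|\hat p-p\|\le\mathbb E_c\|\theta-\hat p\|+\mathbb E_c\|\theta-p\|\le2\,\mathbb E_c\|\theta-p\|.$$
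The second inequality in (6) follows from lemma 3, again by the triangle inequality.

Under (5), the right hand side of (6) tends to zero. Hence $\hat p(c(n))\to p$, and, for every $a>0$,
$$\Pi_{c(n)}(\|\theta-p\|\ge a)\le\frac1a\,\mathbb E_{c(n)}\|\theta-p\|\to0.$$
This is Bayesian consistency. For a multinomial process governed by $p$, condition (5) holds almost surely by the strong law of large numbers. So $\hat p(c(n))\to p$ almost surely, and hence in probability. ∎

This completes the proof of [8, Theorem 3]. Inequality (6) also gives two quantitative statements. First, taking $p=c/c_0$, we get
$$\Big\|\hat p(c)-\frac c{c_0}\Big\|\le4\sqrt{\frac{\kappa N}{c_0}}.$$
Thus, if $c_0(n)\to\infty$ and a single relative frequency converges, the corresponding component of $\hat p$ has the same limit, which is [8, Lemma 2]. Second, for the multinomial process, the expectation of $\|c(n)/n-p\|$ is at most $\sum_i\sqrt{p_i/n}\le\sqrt{N/n}$. Markov's inequality then yields
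$$P\big(\|\hat p(c(n))-p\|\ge a\big)\le\frac6a\sqrt{\frac{\kappa N}{n}}$$
uniformly for $p\in\Delta^N$.

## 5 The Normal Approximation Revisited

In [8, Theorem 4], equalizing risks is linked to square-root discounting by a normal approximation of the posterior marginals. It is deduced there from a multivariate limit theorem of von Mises, under the assumption that all $p_i$ are positive. The comparison of section 3 reduces the problem to the one-dimensional density (3), which the classical method of Laplace handles directly.

**Theorem 5** *Let the prior density be continuous and strictly positive on $\Delta^N$, let the count vectors $c(n)$ satisfy (5), and let $k$ be an index with $0<p_k<1$. Put*
$$a_n:=\frac{c_k(n)}{c_0(n)},\qquad\sigma_n:=\sqrt{\frac{a_n(1-a_n)}{c_0(n)}}.$$
*Then, for all real $t$,*
$$\Pi_{c(n)}(\theta_k\le a_n+\sigma_nt)\;\xrightarrow{n\to\infty}\;\frac1{\sqrt{2\pi}}\int_{-\infty}^te^{-z^2/2}\,dz.$$

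**Proof:** We suppress the index $n$ in $c$, $a$, and $\sigma$. By the equality in (2), every Borel set $B$ satisfies
$$|\Pi_c(B)-\Pi_c^*(B)|\le\frac{\mathbb E_c^*|\psi-\mathbb E_c^*\psi|}{\min\psi}\le\frac{2\,\mathbb E_c^*|\psi-\psi(p)|}{\min\psi}.$$
The last expression tends to zero, by the continuity of $\psi$ and theorem 4 for the uniform prior. Hence it suffices to treat $\Pi_c^*$.

Choose $\delta>0$ such that $\delta\le a\le1-\delta$ for all large $n$, and put $\lambda(x):=a\log x+(1-a)\log(1-x)$. By (3), the density of $(\theta_k-a)/\sigma$ is proportional to
$$h_n(z):=\Big(\frac{1-x}{1-a}\Big)^{N-2}e^{c_0(\lambda(x)-\lambda(a))},\qquad x:=a+\sigma z,$$
where we set $h_n(z):=0$ unless $0<x<1$. As $\lambda'(a)=0$, Taylor's formula gives a point $\xi$ between $a$ and $x$ with
$$c_0\big(\lambda(x)-\lambda(a)\big)=-\frac{z^2}2\,a(1-a)\left(\frac a{\xi^2}+\frac{1-a}{(1-\xi)^2}\right).$$
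For fixed $z$, the numbers $a$, $x$, and $\xi$ all tend to $p_k$, so $h_n(z)\to e^{-z^2/2}$. The last bracket is at least $1$, so $h_n(z)\le\delta^{2-N}e^{-\delta^2z^2/2}$ for all large $n$ and all $z$. The assertion follows by dominated convergence in the numerator and the denominator of
$$\Pi_c^*(\theta_k\le a+\sigma t)=\frac{\int_{-\infty}^th_n(z)\,dz}{\int_{-\infty}^\infty h_n(z)\,dz}.\qquad∎$$
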